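# Splitting and chaotic bursting in a mean-field game model for homogeneous flocking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the flocking mean-field game of Grover, Bakshi and Theodorou. Identical agents with a cubic self-propulsion force of strength $\alpha$ pay for deviating from the mean velocity, and for control with penalty $r$. The linearization about any steady state has at most one oscillatory mode. We ask whether the nonlinear dynamics is equally simple, and show that it is not. For $\alpha^2r>(69-11\sqrt{33})/4$ and small noise, the game has an unstable steady state in which the flock splits into two velocity clusters. As $\alpha^2r$ increases past $96/(15+16\sqrt3)$, the frequency of this state changes from order one to exponentially small in the noise variance. For $r$ in an interval just above this value, and all sufficiently small noise, we construct Nash equilibria in which the mean velocity fires an infinite train of bursts. Their limiting height is independent of the noise, and the waiting times follow any prescribed sequence of two symbols. The undiscounted game therefore has a compact invariant set of equilibria with positive topological entropy.

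> **A flock driven by an empirical alignment force settles down. A flock of agents who anticipate each other need not, even if the agents are identical, move on a line and see only the average velocity. In a narrow range of control penalties and at low noise, such a flock can divide into a slower and a faster group. Agents pass between the groups so rarely that the exchange acts as a very slow clock. At one phase of this clock the flock may briefly speed up, or it may wait for another turn. We prove that every infinite sequence of shorter and longer waits occurs in some equilibrium.**

## I. INTRODUCTION

The homogeneous Cucker–Smale model with self-propulsion and noise has a phase transition from a disordered state to a flock [2]. It is the gradient flow of a free energy, and its solutions converge to steady states [3]. Mean-field games (MFG) [4,5] replace the alignment force by the optimal controls of non-cooperative agents.

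Grover, Bakshi and Theodorou [1] formulated the MFG counterpart of this model. They recovered its pitchfork bifurcation numerically and found a second, subcritical one that the uncontrolled model lacks. They also reduced the linearized problem to a scalar equation of Herglotz type, which has at most one pair of imaginary roots. Since the agents interact through a single number, this suggests that the game behaves like an oscillator with one degree of freedom. We test that picture on the unstable flocking state that lies between the disordered state and the stable flock.

The known time-dependent equilibria of related games are regular. They include traveling waves in the Kuramoto game [6], periodic solutions of non-monotone and two-state games [7–9], and brake orbits and heteroclinics of first-order games [10]. Rezaei Lori and Grover [11] used a saddle-center of a four-dimensional reduced model to organize finite-horizon solutions of another MFG. Symbolic dynamics has been obtained for iterated responses with designed couplings, but those are not Nash equilibria [12]. For discounted potential games on a torus, every limit point of an equilibrium is stationary [13]. We know of no earlier proof of chaos in a one-dimensional game of identical agents coupled through their mean.

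This paper has two results, both for the unmodified equations of Ref. [1] at small noise. Theorem II.2 identifies the unstable state as a split flock and locates, in closed form, a transition in its spectrum. Theorem III.1 shows that for penalties just above this transition the game has chaotic bursting equilibria.

Several ideas come from elsewhere. We use the Schrödinger form of quadratic MFGs and its conserved energy [14]. The mechanism resembles chaos near homoclinic loops of a saddle-center [15,16] and multi-pulse orbits in slow-fast Hamiltonian systems [17]. The burst is a Korteweg–de Vries profile obtained as in Ref. [19], and bursts are joined with multipliers in the spirit of Lin's method [18]. The main work is to carry this out for an ill-posed forward-backward system whose slow time scale is exponentially long.

## II. MFG FORMULATION

An agent's velocity obeys $dx=(a(x)+u)\,dt+\sigma\,d\omega$, where $a=-U'$ and $U=\alpha(x^4/4-x^2/2)$. The density $f$, the value function $v$ and the mean $\mu(t)=\int xf\,dx$ satisfy [1]

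$$\partial_tf+\partial_x[(a-\sigma^2\partial_xv)f]=\tfrac{\sigma^2}{2}\partial_{xx}f,\tag{1}$$

$$\partial_tv=c_0-\frac{(x-\mu(t))^2}{r\sigma^2}-a\,\partial_xv+\tfrac{\sigma^2}{2}(\partial_xv)^2-\tfrac{\sigma^2}{2}\partial_{xx}v.\tag{2}$$

An *entire equilibrium* is a classical solution for all $t\in\mathbb R$ in which $f(\cdot,t)$ is a probability density. The constant $c_0$ only adds a linear function of $t$ to $v$. Rescaling time replaces $(\alpha,\sigma^2,r)$ by $(1,\sigma^2/\alpha,\alpha^2r)$. We therefore set $\alpha=1$, and write $\varepsilon=\sigma^2$ and $k=1/r$.

The function $\Phi=e^{-v-U/\varepsilon}$ solves $\varepsilon\partial_t\Phi=(H_{\mu(t)}-\varepsilon c_0)\Phi$, where

$$H_\mu=-\tfrac{\varepsilon^2}{2}\partial_{xx}+W_\mu+\tfrac\varepsilon2a',\qquad W_\mu(x)=\tfrac12a(x)^2+k(x-\mu)^2 .$$

A steady state has density $f_\infty=\psi_\mu^2$, where $\psi_\mu$ is the normalized ground state of $H_\mu$ and $\int x\psi_\mu^2\,dx=\mu$. Its value function is denoted $v_\infty$.

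Given a steady state, let $\pi=f_\infty dx$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\pi)$. The local operator of Ref. [1] is
$$L=\tfrac\varepsilon2\partial_{xx}+b\,\partial_x,\qquad b=\varepsilon\psi'/\psi .$$
It has eigenvalues $0=\lambda_1>\lambda_2>\dots$ and orthonormal eigenfunctions $\xi_n$. We write $\lambda=|\lambda_2|$, $\chi=\xi_2$ and $\ell=\langle x,\chi\rangle$, with the sign chosen so that $\ell>0$. Let $\Pi$ be the projection onto $\mathrm{span}\{1,\chi\}$, and put
$$\Pi^\perp=1-\Pi,\qquad x^\perp=\Pi^\perp x,\qquad P_t=e^{tL},\qquad G_\varepsilon(t)=\varepsilon^{-1}\langle x^\perp,P_{|t|}x^\perp\rangle .$$

On the imaginary axis, the eigenvalue function of Ref. [1] is

$$h(i\gamma)=1-\frac{4k}{\varepsilon}\sum_{n\ge2}\frac{|\lambda_n|\langle x,\xi_n\rangle^2}{\lambda_n^2+\gamma^2}=D_\varepsilon(\gamma)-\frac{4k\ell^2\lambda}{\varepsilon(\lambda^2+\gamma^2)},\tag{3}$$

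where $D_\varepsilon(\gamma)=1-2k\int G_\varepsilon(t)\cos\gamma t\,dt$. It increases to $1$ on $\gamma\ge0$. So there is one imaginary pair of roots $\pm i\gamma$ if $h(0)<0$, and none if $h(0)>0$.

### A. The two-well potential

Parametrize $0<k<7/10$ by $S\in(1,8/5)$:
$$k=\frac{(S-1)(5S-1)}6,\quad s=\sqrt S,\quad d=\sqrt{\frac{8-5S}{3}},\quad x_{1,2}=\frac{s\mp d}2,\quad \mu_0=\frac{2s^3}{5S-1}.$$
Then $x_1x_2=\frac23(S-1)$, and comparison of coefficients gives
$$Q:=W_{\mu_0}-\min W_{\mu_0}=\tfrac12(x-x_1)^2(x-x_2)^2\big[(x+s)^2+x_1x_2\big].$$

Define $p_1,p_2$ by $p_1+p_2=1$ and $p_1x_1+p_2x_2=\mu_0$, and let $\omega_i^2=Q''(x_i)$. Explicitly,
$$p_1-p_2=\frac{s(S-1)}{(5S-1)d},\qquad \omega_{1,2}^2=\tfrac12d^2s(5s\mp3d).$$
Both $p_i$ are positive exactly when $4S^2-7S+1<0$.

Set $g_i(t)=e^{-\omega_i|t|}/(2\omega_i)$ and $G_0=p_1g_1+p_2g_2$. The analogue of $D_\varepsilon$ is

$$D_0(\gamma)=1-2k\sum_i\frac{p_i}{\omega_i^2+\gamma^2},\qquad D_0(0)=\frac{6-32(S-1)^2}{(8-5S)(5S-3)}.\tag{4}$$

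In terms of the penalty, both $p_i$ are positive for $r>r_0$, and $D_0(0)$ has the sign of $r-r_*$, where
$$r_0=\frac{69-11\sqrt{33}}4\approx1.4525,\qquad r_*=\frac{96}{15+16\sqrt3}\approx2.2476 .$$

### B. Fixed points and stability analysis

**Lemma II.1.** *Let $r>r_0$, and consider steady states whose means tend to $\mu_0$ as $\varepsilon\to0$.*

*(i) The measure $\pi$ tends to $p_1\delta_{x_1}+p_2\delta_{x_2}$. Its mass outside any fixed neighborhood of $\{x_1,x_2\}$ is at most $e^{-c/\varepsilon}$. Moreover, $\lambda\le e^{-c/\varepsilon}$ and $|\lambda_3|\ge c$.*

*(ii) We have $\ell^2\to p_1p_2d^2$, $G_\varepsilon\to G_0$ pointwise, and $0\le G_\varepsilon(t)\le Ce^{-c|t|}$.*

*Proof.* Let $Q_\varepsilon$ be the potential of $H_\mu$, shifted to have minimum zero. It converges to $Q$, which has two nondegenerate zeros. We use the standard facts about such wells [20,21]. Low eigenfunctions are exponentially small away from the wells, and the low spectrum agrees to $o(\varepsilon)$ with that of the two harmonic approximations.

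These facts give the concentration of $\pi$ and the bound on $\lambda_3$. The value of the mean fixes the limiting masses. A smooth cutoff $\varphi_i$, equal to one near $x_i$ and zero near the other well, has exponentially small Dirichlet form and variance bounded below. This bounds $\lambda$, and shows that $\Pi^\perp\varphi_i$ is exponentially small.

Consequently, up to an exponentially small error, $x^\perp=\Pi^\perp u$ with $u=\sum_i\varphi_i\,(x-x_i^\varepsilon)$, where $x_i^\varepsilon$ are the two minima of $Q_\varepsilon$. Dilate by $\sqrt\varepsilon$ about $x_i^\varepsilon$. Then $\psi$ tends to $\sqrt{p_i}$ times the harmonic ground state. The function $\psi u/\sqrt\varepsilon$ tends to a first excited state, with excitation energy $\omega_i$ and squared norm $p_i/(2\omega_i)$.

Hence $G_\varepsilon\to G_0$, and the bound on $\lambda_3$ gives the exponential majorant. Finally, $\ell^2=\mathrm{Var}_\pi(x)-\varepsilon G_\varepsilon(0)$. ∎

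**Theorem II.2.** *Let $r>r_0$, and let $\mathcal I\subset(0,1)$ be a compact interval with $\mu_0$ in its interior. For small $\sigma$ there is exactly one steady state with mean $\mu_\sigma\in\mathcal I$. As $\sigma\to0$, its density tends weakly to $p_1\delta_{x_1}+p_2\delta_{x_2}$. The function $h$ has a pair of imaginary roots $\pm i\gamma$, which behave as follows.*

*(i) If $r_0<r<r_*$, then $\gamma$ tends to the positive root of $D_0$.*

*(ii) If $r>r_*$, then $\gamma^2\sim4kp_1p_2d^2\lambda/(\sigma^2D_0(0))$, which is exponentially small in $1/\sigma^2$.*

*Proof.* For $\mu$ slightly below $\mu_0$, the density $\psi_\mu^2$ concentrates near $x_1<\mu$. For $\mu$ slightly above $\mu_0$, it concentrates near $x_2>\mu$. So a steady state exists by the intermediate value theorem.

Any limit $\mu\in\mathcal I$ of steady means lies in the convex hull of the minimizers of $W_\mu$, and these minimizers are positive. If there is only one, it equals $\mu$. Then $aa'(\mu)=0$, so $\mu=1/\sqrt3$. However, the identities $aa'(x_i)=2k(\mu_0-x_i)$ show that $x_1<1/\sqrt3<x_2$. No $W_\mu$ has a minimizer in $(x_1,x_2)$, because $W_\mu-Q$ is affine.

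There are therefore several minimizers. Since $W_\mu''$ has only two positive zeros, this double tangency is unique, and $\mu=\mu_0$.

Lemma II.1 and Eq. (3) now give $h(0)\to-\infty$ at all these steady states. By second-order perturbation theory, $h(0)$ is the derivative of $\mu-\int x\psi_\mu^2dx$. Every zero of this function in $\mathcal I$ thus has negative slope, so there is only one. Statements (i) and (ii) follow from Eq. (3) and the uniform convergence $D_\varepsilon\to D_0$. ∎

We call this steady state the *split state*.

## III. BURSTING EQUILIBRIA

### A. Statement and outline

For $r>r_*$, Eq. (4) has the partial fraction expansion

$$\frac1{D_0(\gamma)}=1+\frac{A}{\gamma^2+\nu^2}+\frac{B}{\gamma^2+\Lambda^2},\qquad 0<\nu<\omega_1<\Lambda<\omega_2.\tag{5}$$

As $r\downarrow r_*$, $\nu^2$ is comparable to $r-r_*$, while $A$ and $B$ have positive limits. Define
$$\Gamma=-k\sum_i\frac{p_iQ'''(x_i)}{\omega_i^6},\qquad Q'''(x)=60x^3-24x.$$

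At $r=r_*$ we have $S=1+\sqrt3/4$, and the formulas of Section II A give
$$(x_1,x_2)\approx(0.3348,\,0.8623),\quad (p_1,p_2)\approx(0.5797,\,0.4203),\quad(\omega_1^2,\omega_2^2)\approx(0.7334,\,1.2607).$$
The two terms of the sum are approximately $-8.50$ and $3.73$. Hence $\Gamma>0$ near $r_*$. The burst profile is
$$y_*(t)=\frac{3\nu^2}{2A\Gamma}\,\mathrm{sech}^2\frac{\nu t}2,\qquad\text{which solves}\qquad \nu^2y_*-\ddot y_*=A\Gamma y_*^2 .$$

**Theorem III.1.** *There are $r_1>r_*$ and $c,C>0$ with the following property. For each $r\in(r_*,r_1)$ and all sufficiently small $\sigma$, depending on $r$, there is a time $T\ge e^{c/\sigma^2}$ such that every sequence $(n_j)\in\{2,3\}^{\mathbb Z}$ is realized by an entire equilibrium. That is, there are times $t_j$, with $t_0=0$, for which*

$$|t_j-t_{j-1}-n_jT|\le\frac T3,\qquad \sup_t\Big|\mu(t)-\mu_\sigma-\frac1{2k}\sum_jy_*(t-t_j)\Big|\le C\nu^3.\tag{6}$$

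*For these equilibria $v(\cdot,t)-v_\infty$ is bounded in $x$. Periodic sequences are realized by periodic equilibria. Time translation has topological entropy at least $(\log2)/(4T)$ on a compact invariant set of mean-velocity trajectories of entire equilibria, in the topology of locally uniform convergence.*

The bursts have height of order $\nu^2$, so they dominate the error in Eq. (6) and persist as $\sigma\to0$.

From now on, $L$ and $\pi$ refer to the split state, and $\hat x=x-\mu_\sigma$. For a given field $y(t)$, consider

$$\partial_t\eta=L\eta+\varepsilon^{-1}y\,\hat x\,\eta,\qquad-\partial_t\phi=L\phi+\varepsilon^{-1}y\,\hat x\,\phi.\tag{7}$$

The number $Z=\langle\eta,\phi\rangle$ is constant in time. For positive solutions, let $f=f_\infty\eta\phi/Z$ and $v=v_\infty-\log\phi$. After adding a function of $t$ to $v$, these solve Eqs. (1) and (2) with $\mu=\mu_\sigma+y/(2k)$. They form an equilibrium exactly when $y=2k\bar\mu$, where
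$$\bar\mu=\int\hat xf\,dx=\ell M+F,\qquad M=\int\chi f\,dx,\qquad F=\int x^\perp f\,dx .$$
Here $M$ measures the transfer of agents between the clusters, and $F$ measures motion within them. Differentiation using Eq. (7) gives

$$\dot{\mathcal E}=(y-2k\bar\mu)\,\dot{\bar\mu},\qquad\text{where}\qquad \mathcal E=\frac{\varepsilon^2}{2Z}\int\partial_x\eta\,\partial_x\phi\,d\pi-k\bar\mu^2 .\tag{8}$$

The variable $M$ and a conjugate phase $\theta$ will form a slow oscillator. A burst leaves $M$ almost unchanged and advances $\theta$ by an amount $\Theta$. A burst fired near $\theta=-\Theta/2$ therefore returns the oscillator to the same orbit, and this opportunity recurs on every turn.

### B. Estimates for the local operator

Constants $c,C$ are independent of $\nu$ and $\varepsilon$. We first take $\nu$ small and then let $\varepsilon\to0$. The symbol $o(1)$ refers to the second limit. We write $X\lesssim Y$, or $X=O^*(Y)$, if $|X|\le e^{C\nu/\varepsilon}Y$ for small $\varepsilon$. This notation absorbs powers of $\varepsilon$ and $\nu$.

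Fix small intervals $J_i$ centered at $x_i$, of length at most $d/20$, on which $Q''\ge c$. Let $J_i'$ be their middle halves. Let $X_t$ be the diffusion generated by $L$, and put $\hat X_t=X_t-\mu_\sigma$. We use the norms
$$|u|_0=\sup\frac{|u(x)|}{1+|x|},\qquad\|u\|=\sup|u|+|u'|_0 .$$

**Lemma III.2.**

*(i) The function $\chi$ is increasing and $|\chi|\le C$. On $J_i$ we have $|\chi-\chi(x_i)|\le e^{-c/\varepsilon}$. Also $\varepsilon\int(1+|x|)\chi'\,d\pi\le C\lambda$.*

*(ii) $\|\Pi u\|\lesssim|u|_0$ and $\|P_t\Pi^\perp u\|\lesssim e^{-2\nu t}\min\{\|u\|,(1+t^{-1/2})|u|_0\}$.*

*(iii) Suppose that $0\le\bar w\le C\nu$, $|\dot{\bar w}|\le\bar w$ and $\int_I\bar w\le C\nu$ on an interval $I$. Then, uniformly in the starting point, $\mathbb E\exp(\varepsilon^{-1}\int_I\bar w|\hat X|)\lesssim1$. If $|y|\le\bar w$, then $\|\eta(t)\|\lesssim\|\eta(t')\|$ for $t'\le t$ in $I$. The same holds for $\phi$ backward in time.*

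*Proof.* The drift satisfies $\varepsilon b'+b^2=2(Q_\varepsilon-E_\varepsilon)$, where $E_\varepsilon=O(\varepsilon)$ is the ground state energy. Since $b$ does not blow up, $|b|\le C$ on compact sets.

Near $r_*$ we have $2k>1/3$, so $Q'<0$ on $x\le0$. On $x>0$, $Q'$ has at most three zeros. Thus $Q_\varepsilon$ is monotone on each side of the convex hull $J$ of $J_1'\cup J_2'$. By Sturm comparison, outside $J$ the drift points toward $J$ and
$$b^2\ge2(Q_\varepsilon-E_\varepsilon)\ge c(1+x^6).$$
In particular, $b'\le C/\varepsilon$ everywhere.

Apply Itô's formula to $\mathrm{dist}(x,J)^2$ and to $-1/(1+\mathrm{dist}(x,J))$. With $\tau_J$ the hitting time of $J$, this gives
$$\mathbb E_xX_t^2\le C(1+x^2),\qquad \mathbb E_x|X_t|\le C(1+t^{-1/2}),\qquad \mathbb E_xe^{c\tau_J}\le C .$$

(i) The function $\chi$ has one sign change, and $\frac\varepsilon2f_\infty\chi'=\lambda\int_x^\infty\chi\,d\pi$. Hence $0<\chi'\le2\lambda/(\varepsilon f_\infty)$. On $J_i$ we have $f_\infty\ge ce^{-C|J_i|/\varepsilon}$, which gives the oscillation bound if $J_i$ is small.

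Normalization and monotonicity then bound $\chi$ on $J$. The formula $\chi(x)=\mathbb E_x[e^{\lambda\tau_J}\chi(X_{\tau_J})]$ bounds it elsewhere. The last claim follows from
$$\int_x^\infty\chi\,d\pi\le C\min\{\pi(x,\infty),\pi(-\infty,x)\}.$$

(ii) For $t\le\varepsilon$, the derivative $\partial X_t/\partial x$ is bounded, so $\|P_tu\|\le C\|u\|$. Bismut's formula [22] gives $|\partial_xP_tu|^2\le C(\varepsilon t)^{-1}P_t(u^2)$. Therefore $\|P_tu\|\le C(\varepsilon t)^{-1/2}|u|_0$ for such $t$. In particular, $\|\chi\|\lesssim1$, which bounds $\Pi$.

For long times, the Feynman–Kac formula gives $|\psi P_1u|\le C\varepsilon^{-1/4}\|u\|_{L^2(\pi)}$, while $\psi\ge e^{-C/\varepsilon}$ on $J$. For bounded $u=\Pi^\perp u$, the spectral gap then yields
$$|P_tu|\le e^{C/\varepsilon-ct}\sup|u|$$
on $J$. Stopping at $\tau_J$ extends this to $\mathbb R$. Finally, $|P_tu|\le\sup|u|$ and $\min\{1,e^{C/\varepsilon-ct}\}\lesssim e^{-2\nu t}$.

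(iii) For a large constant $C_1$, the function $V=-C_1(1+x^2)^{-1/2}$ satisfies $|\hat x|\le C-LV$. Itô's formula for $\bar w(t)V(X_t)$ gives
$$\int_I\bar w|\hat X|\le C\nu+\sqrt\varepsilon\int_I\bar w\,V'(X)\,d\omega .$$
The exponential martingale bound proves the first claim, and hence the bound on $\sup|\eta|$. Duhamel's formula over a time $\varepsilon$ bounds the derivative. ∎

Choose $\delta=e^{-c_*/\varepsilon}$, with $c_*$ independent of $\nu$. We take $c_*$ so small that $\sqrt\lambda$, and each of the finitely many bounds $e^{-c/\varepsilon}$ used below, is at most $\delta^{20}$. We then take $\nu$ so small that every factor hidden in $\lesssim$ is at most $\delta^{-1/4}$.

Put
$$\chi_i=\chi(x_i),\qquad e_2=\frac{\chi-\chi_1}{\chi_2-\chi_1},\qquad e_1=1-e_2,\qquad \hat x_i=\ell\chi_i .$$
Then $e_i=1_{J_i}+O(\delta^{10})$, both in $L^2(\pi)$ and uniformly on $J_1\cup J_2$. Also $d_\varepsilon:=\hat x_2-\hat x_1\to d$.

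Let $u=(-L)^{-1}x^\perp$, which satisfies $\|u\|\lesssim1$. Since $-L\chi^2=2\lambda\chi^2-\varepsilon\chi'^2$ and $\varepsilon\int\chi'^2d\pi=2\lambda$, we have

$$\langle x^\perp,\chi^2\rangle=\langle u,-L\chi^2\rangle=O^*(\lambda).\tag{9}$$

Writing $\hat x=\ell\chi+x^\perp$, we obtain in $L^2(\pi)$

$$\Pi(\hat xe_i)=\hat x_ie_i+O^*(\delta^{10}),\qquad\Pi^\perp(\hat xe_i)=x^\perp e_i+O^*(\delta^{10}).\tag{10}$$

### C. Response to a burst

Let $\varpi(t)=e^{-\nu|t|/2}$, and define $R$ by $\varpi(R)=\delta^4$. A field on $I=[\tau_-,\tau_+]\ni0$ is *admissible* if, for some $\bar y\ge0$,
$$\lambda^{-1/2}\lesssim|\tau_\pm|\lesssim\lambda^{-1/2},\qquad|y|\le C(\nu^2\varpi+\bar y),\qquad\bar y\lesssim\sqrt\lambda,\qquad\bar y|I|\le C\nu .$$
We solve Eq. (7) on $I$ with data satisfying $\|\eta(\tau_-)-1\|+\|\phi(\tau_+)-1\|\lesssim\sqrt\lambda/\delta$. Both solutions are positive, and their norms are $\lesssim1$.

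Write $\Pi\eta=\eta_1e_1+\eta_2e_2$, and likewise for $\phi$. We call the solution *balanced* if $\eta_1(\tau_+)=\eta_2(\tau_+)$.

Let $\mathbb P$ be the law of the stationary diffusion on $[-2R,2R]$. Let $\mathcal A_i$ be the event that the path stays in $J_i$ and has both endpoints in $J_i'$. Define
$$Z_i=\mathbb E\Big[\exp\Big(\varepsilon^{-1}\!\int_{-2R}^{2R}y\hat X\Big)\Bigm|\mathcal A_i\Big],\qquad\Theta[y]=\log\frac{Z_2}{Z_1}.$$
For $|t|\ge R$, define the phase
$$\vartheta(t)=\frac{d_\varepsilon}\varepsilon\int_{\tau_-}^ty+1_{t>0}\Big(\Theta[y]-\frac{d_\varepsilon}\varepsilon\int_{-2R}^{2R}y\Big).$$
Finally, put $a_2=2\lambda/(\chi_2-\chi_1)$.

**Lemma III.3.**

*(i) We have $\|\Pi^\perp\eta(\tau_+)\|+\|\Pi^\perp\phi(\tau_-)\|\lesssim\sqrt\lambda$, and $|\dot M|\lesssim\lambda$ on $I$. For $|t|\ge R$, the numbers $\eta_i,\phi_i$ are positive and they and their reciprocals are $\lesssim1$. Moreover, $\log(\eta_2/\eta_1)=\vartheta+O^*(\delta^8)$ there.*

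*(ii) In the balanced case, for $|t|\ge R$,*
$$\eta_i\phi_i/Z=1+O^*(\delta^8),\qquad\dot M=-a_2\sinh\vartheta+O^*(\lambda\delta^4).$$

*Proof.* Duhamel's formula and Lemma III.2 give

$$\|\Pi^\perp\eta(t)\|\lesssim\varpi(t)+\sqrt\lambda+e^{-2\nu(t-\tau_-)}\sqrt\lambda/\delta,\tag{11}$$

with the analogous bound for $\phi$. By Eq. (10),
$$\dot\eta_i=\varepsilon^{-1}\hat x_iy\,\eta_i+O^*\big(\lambda+|y|\delta^{10}+|y|\,\|\Pi^\perp\eta\|\big).$$
The integral of the error over $|t|\ge R$ is $O^*(\delta^8)$.

To cross the window $[-2R,2R]$, take a smooth function $\varphi$ that vanishes on $J_1'\cup J_2'$ and equals one outside $J_1\cup J_2$. Both $L\varphi$ and $\varphi'$ are exponentially small in $L^2(\pi)$. Itô's formula and Doob's inequality give
$$1-\mathbb P(\mathcal A_1\cup\mathcal A_2)\le CRe^{-c/\varepsilon}.$$
By Lemma III.2(iii) and Hölder's inequality, the remaining paths contribute $O^*(\delta^{10})$ to the Feynman–Kac averages. The formula for $\langle e_i,\eta(2R)\rangle$ and Eq. (11) therefore give
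$$\eta_i(2R)=Z_i\,\eta_i(-2R)+O^*(\delta^8).$$
The same factors $Z_i$ occur for $\phi$.

It follows that, for $|t|\ge R$,
$$\eta_i=N_i+O^*(\delta^8),\qquad\phi_i=N_i(\tau_+)/N_i+O^*(\delta^8),$$
with positive functions $N_i$ satisfying $N_i^{\pm1}\lesssim1$ and $\log(N_2/N_1)=\vartheta$. Also $Z=\sum_i\pi(J_i)\eta_i\phi_i+O^*(\delta^8)$. In the balanced case $N_1(\tau_+)=N_2(\tau_+)+O^*(\delta^8)$, which proves the first part of (ii).

Integration by parts gives the exact identity
$$Z\dot M=\mathcal B(\eta,\phi):=\frac\varepsilon2\int\chi'\,(\eta\,\partial_x\phi-\phi\,\partial_x\eta)\,d\pi .$$
Lemma III.2(i) shows that $|\mathcal B(u,w)|\le C\lambda\|u\|\|w\|$, so $|\dot M|\lesssim\lambda$. A direct calculation gives
$$\mathcal B(\Pi\eta,\Pi\phi)=\frac{\lambda(\eta_1\phi_2-\eta_2\phi_1)}{\chi_2-\chi_1}.$$
Together with Eq. (11), this completes (ii). ∎

Now suppose that $\eta$ and $\phi$ solve Eq. (7) on all of $\mathbb R$. Suppose also that the line is divided into consecutive intervals $I_j$ with centers of excitation $t_j\in I_j$. On each, after translating $t_j$ to $0$ and multiplying $\eta,\phi$ by constants, we assume the admissible and balanced situation above. We extend the envelope by $\varpi(t)=\max_je^{-\nu|t-t_j|/2}$.

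**Lemma III.4.**

*(i) Within distance $R$ of some $t_j$,*
$$F=G_0*y-\tfrac12\sum_ip_iQ'''(x_i)\,g_i*(g_i*y)^2+O(\nu^6\varpi).$$

*(ii) At all other times, $F=G_\varepsilon*y+O^*\big(\delta^4(\varpi+\sqrt\lambda)\big)$.*

*Proof.* (i) Take $t_j=0$. The density $f(\cdot,t)$ is the time-$t$ marginal of
$$\mathbb Q=Z^{-1}\,\eta(X_{-2R},-2R)\;e^{\varepsilon^{-1}\int y\hat X}\;\phi(X_{2R},2R)\;\mathbb P .$$
By the preceding proof, $\mathbb Q(\mathcal A_i)=p_i+o(1)$, and the other paths contribute $O^*(\delta^{10})$ to $F$.

Extend $Q_\varepsilon|_{J_i}$ to a function $\tilde Q$ with $c\le\tilde Q''\le C$ and bounded third and fourth derivatives. Conditionally on $\mathcal A_i$ and the endpoints, $\mathbb Q$ is a Brownian bridge weighted by $\exp(-\varepsilon^{-1}\int(\tilde Q(X)-yX))$ and restricted to $J_i$. We first study this weighted bridge without the restriction. Let $\bar X^y(t)$ be its mean.

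We use Hargé's inequality [23]: if a probability measure has a log-concave density with respect to a Gaussian measure, then every convex function of the centered variable has expectation at most its Gaussian value. Comparison with an Ornstein–Uhlenbeck bridge shows that $X-\bar X^y$ is sub-Gaussian on the scale $\sqrt\varepsilon$, uniformly on unit time intervals.

Gaussian integration by parts gives
$$\ddot{\bar X}^y=\mathbb E\tilde Q'(X_t)-y=\tilde Q'(\bar X^y)+\Delta^y-y,\qquad|\Delta^y|\le C\varepsilon .$$
By the maximum principle, $\bar X^y$ stays within $C\nu^2+o(1)$ of $J_i'$. The restriction to $J_i$ thus fails with probability at most $CRe^{-c/\varepsilon}$, and removing it changes means by $O^*(\delta^{10})$.

Bridges with ordered endpoints can be coupled monotonically. The difference $z\ge0$ of their means then satisfies $\ddot z\ge cz$. This has two consequences. First, $\bar X^0(t)$ depends on the endpoints by at most $Ce^{-cR}\le\delta^{10}$ for $|t|\le R$. Second, $\mathbb E[X_{t'}\mid X_t=x]$ has Lipschitz constant at most $e^{-c|t-t'|}$ in $x$.

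The functional derivative of $\Delta^y(t)$ with respect to $y(t')$ is $\varepsilon^{-1}\mathrm{Cov}(\mathcal R,X_{t'})$. Here $\mathcal R$ is the quadratic Taylor remainder of $\tilde Q'(X_t)$ about $\bar X^y(t)$, and $\|\mathcal R\|_2\le C\varepsilon$. Conditioning on $X_t$ and applying Cauchy–Schwarz bounds this derivative by $C\sqrt\varepsilon\,e^{-c|t-t'|}$. Hence $|\Delta^y-\Delta^0|=o(1)\varpi$.

Put $Y=\bar X^y-\bar X^0$. The maximum principle gives $|Y|\le C\nu^2\varpi$, and $\bar X^0=x_i+o(1)$ for $|t|\le3R/2$. On that interval,
$$\ddot Y=\omega_i^2Y+\tfrac12Q'''(x_i)Y^2-y+O(\nu^6\varpi).$$
Invert $\omega_i^2-\partial_t^2$ and substitute once. Boundary terms are $O(e^{-cR})$, so for $|t|\le R$,
$$Y=g_i*y-\tfrac12Q'''(x_i)\,g_i*(g_i*y)^2+O(\nu^6\varpi).$$

It remains to identify the baseline. On $J_i$ we have $x^\perp=\hat x-\hat x_i+O(\delta^{10})$. Apply the identity $\langle x^\perp,e_i\rangle=0$ to the stationary process. It gives $\bar X^0(t)=\mu_\sigma+\hat x_i+O^*(\delta^{10})$ for $|t|\le R$. Averaging $Y$ over the endpoints and the two events proves (i).

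(ii) Write $\varpi_1=\varpi+\sqrt\lambda$. Equation (11), applied on consecutive intervals, gives $\|\Pi^\perp\eta\|\lesssim\varpi_1$. For $0\le u\le\lambda^{-1/4}$ it follows that
$$\|\eta(t-u)-\Pi\eta(t)\|\lesssim\varpi_1(t)e^{\nu u}.$$
Duhamel's formula from time $t-\lambda^{-1/4}$ then yields, in the norm $\|\cdot\|$,

$$\Pi^\perp\eta(t)=\frac1\varepsilon\int_0^\infty y(t-u)\,P_u\Pi^\perp\big(\hat x\,\Pi\eta(t)\big)\,du+O^*(\varpi_1^2).\tag{12}$$

The same formula holds for $\phi$, with $y(t+u)$.

Expand $ZF=\langle x^\perp\eta,\phi\rangle$ using $\Pi$ and $\Pi^\perp$. The term with two factors $\Pi$ is $O^*(\lambda)$ by Eq. (9). The term with two factors $\Pi^\perp$ is $O^*(\varpi_1^2)$. By Eq. (12), the mixed terms are convolutions with the kernels
$$G_{il}(u)=\varepsilon^{-1}\langle x^\perp e_i,P_u\Pi^\perp(\hat xe_l)\rangle,\qquad\sum_{i,l}G_{il}=G_\varepsilon,$$
with coefficients $\phi_i\eta_l$ or $\eta_i\phi_l$.

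The spectral gap gives $|G_{il}(u)|\lesssim e^{-cu}$. For $i\ne l$, use Eq. (10) and the stationary bound $\mathbb E(e_2(X_u)-e_2(X_0))^2\le C\lambda u$ to get $|G_{il}(u)|\lesssim(1+u)\delta^{10}$. Taking a geometric mean, $|G_{il}(u)|\lesssim\delta^5e^{-cu}$ with a smaller $c$. The diagonal coefficients are $Z(1+O^*(\delta^8))$ by Lemma III.3. Since $\varpi_1\lesssim\delta^4$ here, the result follows. ∎

### D. Construction of the field

Set
$$K=\frac{2k\ell}{D_\varepsilon(0)},\qquad a_1=\frac{d_\varepsilon K}\varepsilon,\qquad\Theta_*=\frac d\varepsilon\int y_*,\qquad m_*^2=\frac{2a_2}{a_1}(\cosh2\Theta_*-1).$$
The number $\Theta_*$ is comparable to $\nu/\varepsilon$, and $\sqrt\lambda\lesssim m_*\lesssim\sqrt\lambda$.

The slow oscillator $\dot\theta=a_1m$, $\dot m=-a_2\sinh\theta$ conserves
$$\mathcal H=\Big(\frac m{m_*}\Big)^2+\frac{\cosh\theta-1}{\cosh2\Theta_*-1}.$$
Let $T$ be its period on the level $\mathcal H=1$. Quadrature gives $a_1m_*T=8\Theta_*+O(1)$. Thus $\lambda^{-1/2}\lesssim T\lesssim\lambda^{-1/2}$ and $Km_*T\le C\nu$.

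Fix a sequence $(n_j)$. For each $j\in\mathbb Z$ we introduce the following unknowns:

- numbers $\Theta_j\in[\Theta_*/2,2\Theta_*]$, $u_j,\tilde u_j\in[-1,1]$ and $m_j\in[(1-\delta)m_*,(1+\delta)m_*]$;
- a $1$-Lipschitz function $\rho_j$ on $[0,\infty)$ with $\rho_j(0)=0$ and $|\rho_j|\le\sqrt\lambda\,\delta^2$;
- a function $q_j$ in the unit ball of $L^\infty(0,\infty)$;
- functions $\eta_j^\perp,\phi_j^\perp$ in the range of $\Pi^\perp$, with $\|\cdot\|$-norm at most $\sqrt\lambda/\delta$.

We use the weak-$*$ topology for $q_j$ and locally uniform convergence for the other functions. The product $\mathcal K$ of these sets is convex, compact and metrizable.

**Slow part.** Starting from $(\theta,\tilde m)=(0,m_j)$ at a time $\tau_j$, solve
$$\dot\theta=a_1m,\qquad\dot{\tilde m}=-a_2\sinh\theta,\qquad m=\tilde m+\rho_j(t-\tau_j).$$
Let $t_j$ be the $(n_j-1)$th time at which $\theta$ crosses $u_j-\Theta_j/2$ upward. At that time, add $\Theta_j$ to $\theta$. Let $\tau_{j+1}$ be the next upward crossing of $\tilde u_j$. With $t_0=0$, this defines the intervals $I_j=[\tau_j,\tau_{j+1}]$ and a function $m$ on $\mathbb R$.

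In the time variable $a_1m_*t$, the equations for $(\theta,\tilde m/m_*)$ have Lipschitz constant at most $C$ on $|\theta|\le2\Theta_*+1$. A turn takes time $O(\Theta_*)$. By Gronwall's inequality, $\rho_j$ changes the orbit by $O^*(\delta^2)$. The jump changes $\mathcal H$ by $o(1)$.

All the crossings therefore exist and are transversal, and

$$t_j-t_{j-1}=\Big(n_j-\frac{\Theta_{j-1}+\Theta_j}{16\Theta_*}+o(1)\Big)T,\tag{13}$$

$$\frac{m(\tau_{j+1}-)^2-m_j^2}{m_*^2}=\frac{2\sinh(\Theta_j/2)\sinh u_j-(\cosh\tilde u_j-1)}{\cosh2\Theta_*-1}+O^*(\delta^2).\tag{14}$$

Also, each $t_j$ is at distance at least $T/2$ from the ends of $I_j$.

**Fast part.** Put
$$w=\nu^5\varpi+\sqrt\lambda\,\delta^3,\qquad q(t)=w(t)\,q_j(t-\tau_j)\ \text{ on }I_j,\qquad y_j=y_*(\cdot-t_j).$$
Fix a nonzero, odd, smooth and compactly supported function $\zeta$ that is nonnegative on $[0,\infty)$. Let $\zeta_j(t)=\zeta(\nu(t-t_j))$. We solve
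$$\nu^2z_j-\ddot z_j-2A\Gamma y_jz_j=A(q1_{I_j}+\kappa_j\zeta_j)$$
for a bounded function $z_j$ and a number $\kappa_j$.

In the variable $s=\nu(t-t_j)$, the operator is $\nu^2(1-\partial_s^2-3\,\mathrm{sech}^2(s/2))$. Its homogeneous solutions are
$$\varphi_1=(\mathrm{sech}^2(s/2))'=O(e^{-|s|}),\qquad\varphi_2=O(e^{|s|}),$$
which we normalize to have Wronskian one. Choose $\kappa_j$ so that the right side, written $\nu^2H$, is orthogonal to $\varphi_1$. Then take
$$z_j=\varphi_1\int_0^s\varphi_2H+\varphi_2\int_s^\infty\varphi_1H .$$
By the orthogonality, the kernel of this formula is bounded by $Ce^{-|s-s'|}$. Hence

$$|\kappa_j|\le C\nu^5,\qquad\sum_j\big(\nu^2|z_j|+\nu|\dot z_j|+|\ddot z_j|\big)\le Cw.\tag{15}$$

Now define
$$\Sigma=q+\sum_j(\Gamma y_j^2+2\Gamma y_jz_j+\kappa_j\zeta_j),\qquad\tilde y=(1-2kG_0*)^{-1}\Sigma,\qquad y=Km+\tilde y .$$
By Eq. (5),

$$\tilde y=\sum_j(y_j+z_j)+\Sigma+B(\Lambda^2-\partial_t^2)^{-1}\Sigma=\sum_j(y_j+z_j)+O(w/\nu).\tag{16}$$

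The field $y$ is admissible on each $I_j$, with $\bar y=Km_*$.

**Boundary data.** On $I_j$, solve Eq. (7) with
$$\eta(\tau_j)=1+\eta_j^\perp,\qquad\phi(\tau_{j+1})=1+\beta_{j+1}\chi+\phi_{j+1}^\perp .$$
Here $\beta_j$ is the unique solution of the linear equation

$$\big\langle(\chi-m_j)(1+\eta_j^\perp),\;1+\beta_j\chi+\phi_j^\perp\big\rangle=0.\tag{17}$$

The coefficient of $\beta_j$ is $1+o(1)$, and $\beta_j\lesssim\sqrt\lambda$. Lemma III.3(i) therefore applies on every $I_j$.

### E. Fixed point analysis

Let $[\,\cdot\,]$ denote truncation to the interval allowed for the unknown in question. Put
$$q^\sharp=q+2k\bar\mu+\sum_j\kappa_j\zeta_j-y,\qquad\mathcal E_*=-\tfrac12\ell Km_*^2 .$$
Using the solutions on $I_j$, define a map on $\mathcal K$ by
$$\begin{aligned}
\Theta_j&\mapsto\big[\Theta[y(t_j+\cdot)]\big],&\tilde u_j&\mapsto\big[\tilde u_j-\langle\chi,\eta(\tau_{j+1})\rangle\big],\\
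u_j&\mapsto\big[u_j-m(\tau_{j+1}-)+m_{j+1}\big],& m_j&\mapsto\big[m_j+\mathcal E(\tau_j+1)-\mathcal E_*\big],\\
\eta_{j+1}^\perp&\mapsto\frac{\Pi^\perp\eta(\tau_{j+1})}{\langle1,\eta(\tau_{j+1})\rangle},&\phi_j^\perp&\mapsto\frac{\Pi^\perp\phi(\tau_j)}{\langle1,\phi(\tau_j)\rangle},\\
\rho_j&\mapsto\big[M-M(\tau_j+)-\tilde m+m_j\big],& q_j&\mapsto[q^\sharp/w].
\end{aligned}$$
The last two functions are read in the variable $t-\tau_j$. Beyond $I_j$ they are extended by a constant and by zero, respectively. By Lemma III.3(i), this maps $\mathcal K$ into itself.

The map is continuous. Indeed, along a convergent sequence in $\mathcal K$, the crossing times converge and the fields converge weak-$*$. The Feynman–Kac formula, dominated convergence and parabolic smoothing give convergence of $\eta$, $\phi$, $M$, $\bar\mu$ and $\mathcal E$ inside each interval, and of the outgoing profiles. In $q^\sharp$ the term $q$ cancels against its occurrence in Eq. (16). So $q^\sharp$ converges almost everywhere, and its truncation converges weak-$*$.

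The Schauder–Tychonoff theorem provides a fixed point. We show that it is an equilibrium.

*Proof of Theorem III.1.*

**Step 1: phases.** On $\mathcal A_i$ we have $|X-x_i|\le d/20$. Equations (15) and (16) give $\int|y-y_j|\le C\nu^2$ over the window around $t_j$. Hence $\Theta[y(t_j+\cdot)]$ lies strictly between $\Theta_*/2$ and $2\Theta_*$, and it equals $\Theta_j$.

For $|t-t_j|\ge R$, it follows that
$$|\vartheta-\theta|\lesssim\int_{I_j\cap\{|t-t_j|\ge R\}}|\tilde y|+R\,Km_*\lesssim\delta^3 .$$
By Lemma III.3(i), $\langle\chi,\eta(\tau_{j+1})\rangle$ has the sign of $\tilde u_j$ when $\tilde u_j=\pm1$. The update moves these endpoints strictly inward. So $\tilde u_j$ is interior, and $\langle\chi,\eta(\tau_{j+1})\rangle=0$. Every interval is therefore balanced.

At $u_j=\pm1$, the right side of Eq. (14) has sign $\pm$ and modulus at least $\delta^{1/2}$. This exceeds the possible variation of $m_j^2/m_*^2$. The same argument gives $m(\tau_{j+1}-)=m_{j+1}$, so $m$ is continuous.

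**Step 2: matching.** Step 1 and the update of $\eta_{j+1}^\perp$ show that $\eta(\tau_{j+1})$ is a positive multiple of $1+\eta_{j+1}^\perp$. The pieces of $\eta$ thus join to a global solution. By Eq. (17), $M(\tau_{j+1}-)=m_{j+1}$.

Lemma III.3 bounds the quantity truncated in the update of $\rho_j$ by
$$\int_{I_j}|\dot M+a_2\sinh\theta|\lesssim\lambda\delta^3T+\lambda R\lesssim\sqrt\lambda\,\delta^3 .$$
That truncation is inactive, so $M-m$ is constant on $I_j$. It vanishes at the right end, and hence $M=m$.

In particular, $M(\tau_j+)=m_j$. The normalized profile $\phi(\tau_j+)$ has component $\phi_j^\perp$ in the range of $\Pi^\perp$, and its coefficient of $\chi$ solves Eq. (17). That coefficient is therefore $\beta_j$. The pieces of $\phi$ also join, and Lemma III.4 applies.

**Step 3: the residual.** Use $M=m$, $D_\varepsilon(0)K=2k\ell$ and $\tilde y-2kG_0*\tilde y=\Sigma$. These give
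$$q^\sharp=2k\Big(F-Km\int G_\varepsilon-G_0*\tilde y\Big)-\Gamma\sum_j(y_j^2+2y_jz_j).$$

Within distance $R$ of $t_j$, the term $Km$ is $o(1)\varpi$. Equations (15) and (16) give
$$g_i*y=\frac{y_j+z_j}{\omega_i^2}+O(\nu^4\varpi),\qquad g_i*(g_i*y)^2=\frac{y_j^2+2y_jz_j}{\omega_i^6}+O(\nu^6\varpi).$$
Lemma III.4(i) and the definition of $\Gamma$ show that $|q^\sharp|\le C\nu^6\varpi<w$.

At other times we use Lemma III.4(ii), whose error is $o(w)$. Since $|\dot m|\lesssim\lambda$, we have $G_\varepsilon*m=m\int G_\varepsilon+O^*(\lambda)$. By Lemma II.1, $(G_\varepsilon-G_0)*\tilde y=o(w)$. The quadratic terms are also $o(w)$, because $\varpi\le\delta^4$.

Thus $|q^\sharp|<w$ everywhere. The truncation is inactive, so $q^\sharp=q$. This means

$$y=2k\bar\mu+\sum_j\kappa_j\zeta_j.\tag{18}$$

**Step 4: the multipliers vanish.** By Eqs. (8) and (18), $\mathcal E$ is constant between the supports of the $\zeta_j$. Within distance $\lambda^{-1/4}$ of $\tau_j$,
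$$y=Km_j+O^*(\sqrt\lambda\,\delta^3).$$
At $\tau_j$ we have $\Pi\eta=1$ and $\Pi\phi=1+O^*(\sqrt\lambda)$. Equation (12) shows that both $\eta_j^\perp$ and $\phi_j^\perp$ equal
$$\varepsilon^{-1}Km_j(-L)^{-1}x^\perp+O^*(\sqrt\lambda\,\delta^3).$$
Substituting in Eq. (8), with $\bar\mu=y/(2k)$, gives
$$\mathcal E(\tau_j)=(Km_j)^2\Big(\int_0^\infty G_\varepsilon-\frac1{4k}\Big)+O^*(\lambda\delta^3)=-\tfrac12\ell Km_j^2+O^*(\lambda\delta^3).$$
The update of $m_j$ therefore moves both endpoints $(1\pm\delta)m_*$ strictly inward. Hence $\mathcal E(\tau_j)=\mathcal E_*$ for every $j$.

Integrating Eq. (8) over $I_j$ now gives
$$0=\kappa_j\int\zeta_j\,\dot{\bar\mu}\,dt=-\kappa_j\int\dot\zeta_j\,\bar\mu\,dt .$$
On the support of $\zeta_j$ we have $2k\bar\mu=y_j+O(\nu^3)$. The last integral is therefore a nonzero constant times $\nu^2$, up to $O(\nu^3)$. So $\kappa_j=0$, and Eq. (18) becomes $y=2k\bar\mu$.

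**Step 5: conclusions.** The functions $\eta$ and $\phi$ are positive, and $\bar\mu$ is Lipschitz. By parabolic regularity they define a classical entire equilibrium. Jensen's inequality in the Feynman–Kac formula bounds $\phi$ below uniformly in $x$, so $v(\cdot,t)-v_\infty$ is bounded. Equations (13), (15) and (16) give Eq. (6).

If $(n_j)$ is periodic, the data with the same period in $j$ form a closed convex invariant subset of $\mathcal K$. A fixed point in this subset has periodic $f$ and $\partial_xv$. For a suitable $c_0$, $v$ itself is periodic.

All bounds are uniform in the sequence. The closure of the set of time translates of the resulting means is therefore compact, and it consists of means of entire equilibria.

Suppose that two of the constructed means differ by less than a small multiple of $\nu^2$ on $[0,4NT]$. By Eq. (6), their bursts there occur within $O(1/\nu)$ of each other. They then have the same symbols $n_1,\dots,n_N$. This gives $2^N$ separated orbits on $[0,4NT]$, and the entropy bound follows. ∎

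## IV. CONCLUSIONS

The Herglotz structure of the flocking game allows only one oscillatory mode, but it does not make the nonlinear dynamics planar. At small noise and for $\alpha^2r>r_0$, the unstable flocking state consists of two clusters. For $\alpha^2r>r_*$, its oscillatory mode is the slow exchange of agents between them. Just above $r_*$, motion within the clusters also supports a homoclinic pulse, and the two motions together produce chaotic equilibria. The uncontrolled model, being a gradient flow, has no such behavior.

Our result has definite limits. The upper end $r_1$ of the interval and the permitted noise level are not explicit. The entropy bound is exponentially small in $1/\sigma^2$, although the burst height is not. We have not proved that the split state continues to the subcritical pitchfork computed at $\sigma=0.5$ in Ref. [1].

It would be useful to know how far above $r_*$ bursting persists, and whether learning dynamics or games with finitely many players can follow these equilibria.

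## REFERENCES

1. P. Grover, K. Bakshi and E. A. Theodorou, "A mean-field game model for homogeneous flocking," Chaos **28**, 061103 (2018).
2. A. Barbaro, J. A. Cañizo, J. A. Carrillo and P. Degond, "Phase transitions in a kinetic flocking model of Cucker–Smale type," Multiscale Model. Simul. **14**, 1063 (2016).
3. J. Tugaut, "Convergence to the equilibria for self-stabilizing processes in double-well landscape," Ann. Probab. **41**, 1427 (2013).
4. J.-M. Lasry and P.-L. Lions, "Mean field games," Jpn. J. Math. **2**, 229 (2007).
5. M. Huang, P. E. Caines and R. P. Malhamé, "Large-population cost-coupled LQG problems with nonuniform agents," IEEE Trans. Autom. Control **52**, 1560 (2007).
6. H. Yin, P. G. Mehta, S. P. Meyn and U. V. Shanbhag, "Synchronization of coupled oscillators is a game," IEEE Trans. Autom. Control **57**, 920 (2012).
7. M. Cirant, "On the existence of oscillating solutions in non-monotone mean-field games," J. Differential Equations **266**, 8067 (2019).
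8. M. Cirant and L. Nurbekyan, "The variational structure and time-periodic solutions for mean-field games systems," Minimax Theory Appl. **3**, 227 (2018).
9. F. Höfer and H. M. Soner, "Synchronization games," arXiv:2402.08842.
10. A. Cesaroni and M. Cirant, "Brake orbits and heteroclinic connections for first order mean field games," Trans. Amer. Math. Soc. **374**, 5037 (2021).
11. A. A. Rezaei Lori and P. Grover, "Topological bifurcations in a mean-field game," arXiv:2405.05473.
12. M. S. Shoukat, L. Di Persio and W. Jia, "Realization of expanding dynamics by a finite horizon parabolic law response," arXiv:2611.31618.
13. F. Höfer, "Convergence of potential mean-field games via Lyapunov methods," arXiv:2604.17639.
14. D. Ullmo, I. Swiecicki and T. Gobron, "Quadratic mean field games," Phys. Rep. **799**, 1 (2019).
15. L. M. Lerman, "Hamiltonian systems with loops of a separatrix of a saddle-center," Selecta Math. Soviet. **10**, 297 (1991).
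16. A. Mielke, P. Holmes and O. O'Reilly, "Cascades of homoclinic orbits to, and chaos near, a Hamiltonian saddle-center," J. Dynam. Differential Equations **4**, 95 (1992).
17. R. Camassa, G. Kovačič and S.-K. Tin, "A Melnikov method for homoclinic orbits with many pulses," Arch. Ration. Mech. Anal. **143**, 105 (1998).
18. X.-B. Lin, "Using Melnikov's method to solve Šilnikov's problems," Proc. Roy. Soc. Edinburgh A **116**, 295 (1990).
19. G. Friesecke and R. L. Pego, "Solitary waves on FPU lattices I," Nonlinearity **12**, 1601 (1999).
20. B. Simon, "Semiclassical analysis of low lying eigenvalues I," Ann. Inst. H. Poincaré A **38**, 295 (1983).
21. B. Helffer and J. Sjöstrand, "Multiple wells in the semi-classical limit I," Comm. Partial Differential Equations **9**, 337 (1984).
22. K. D. Elworthy and X.-M. Li, "Formulae for the derivatives of heat semigroups," J. Funct. Anal. **125**, 252 (1994).
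23. G. Hargé, "A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces," Probab. Theory Related Fields **130**, 415 (2004).
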